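\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage,indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\CC{\mathbb C}
\def\Ccal{\mathcal C}
\def\Cbar{\overline{\mathcal C}}
\def\E{\mathbb E}
\def\bk{\mathbf k}
\def\done{\hfill$\square$}

\begin{document}

\title{Risk-set identities in the presence of censoring: Which semiparametric copula models for bivariate survival data admit an exact goodness-of-fit test?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goodness-of-fit tests for survival copulas are calibrated by large-sample approximations, because their null distributions involve the unknown censoring law. We determine when such approximations can be avoided. We consider bivariate data under independent right censoring, and copulas that are twice continuously differentiable with a positive density on the open square. A possibly randomized test is called exact if its size equals the nominal level for all absolutely continuous margins and bivariate censoring laws. We prove that some exact test detects a given alternative if and only if the alternative violates a \emph{risk-set identity}, a polynomial relation of a specific form satisfied by the null copulas. For five standard families, this leads to three different answers. The Clayton family has an exact omnibus test. Exact tests of the Frank, Gumbel and Joe families can detect every non-Archimedean copula and no Archimedean one. Every exact test of the Gaussian family has power equal to its level against all alternatives, at every sample size. We also construct an exact omnibus sign test of the hypothesis that the copula is Archimedean, as it is under a shared frailty. Its size is unaffected when the censoring law differs between subjects. The consistency statements assume identically distributed censoring with unbounded follow-up.
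\end{abstract}

\section{Introduction}

Ranks are the classical device for removing an unknown marginal distribution. If two independent continuous pairs have the same distribution, with copula $\CC$, they are concordant with probability $2\int \CC\,d\CC$, whatever their margins. The distribution of the entire table of ranks is likewise free of the margins. With complete data, any fully specified copula can therefore be tested exactly by simulation.

Right censoring breaks this argument, since the censoring law determines which comparisons can be made. One exception is well known. Under the model of Clayton (1978) with parameter $\theta$, two subjects satisfy
\begin{equation}\label{equ:oakes}
Pr(\text{concordant}\mid\text{both orderings are observed})=\frac{\theta+1}{\theta+2}
\end{equation}
for all margins and all independent censoring laws (Oakes, 1986, 1989). This paper asks how far Equation (\ref{equ:oakes}) extends.

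Many specification tests are available for censored pairs. Shih (1998) and Emura et al.\ (2010) compared weighted concordance estimators. Wang and Wells (2000) and Michaelides et al.\ (2024) worked with the Kendall distribution, and Gribkova and Lopez (2015) used nonparametric copula estimators. For complete data, Jaworski (2010) and B\"ucher et al.\ (2012) tested whether a copula is Archimedean without specifying its generator, and Can et al.\ (2020) obtained asymptotically distribution-free tests of parametric families. All of these procedures are justified asymptotically.

Zhou (2021) established the information matrix equivalence for censored copula likelihoods and derived from it an information ratio (IR) test that applies to any parametric family. Sun et al.\ (2023) treated further censoring schemes. The IR test is calibrated by a bootstrap that draws censoring times from an estimate of their law. Zhou noted that this step is unsuitable when the law varies between subjects, unless covariates describe the variation. Her simulations also show that censoring affects the size. For the Clayton family with 600 pairs and 70\% censoring, the empirical size at level 0.05 was between 0.004 and 0.012. One would like a test for a general copula family whose size does not involve the censoring law at all.

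Our goal is to decide when such a test exists and what it can detect. This is a question about similar tests (Lehmann and Scheff\'e, 1950; Linnik, 1968), with three unknown distributions as nuisance parameters. Throughout, copulas have a positive density and are twice continuously differentiable, and the bivariate censoring law is unrestricted.

Our first contribution reduces the question to algebra. We define a class of polynomial relations among the values of a copula and its derivatives on a grid. If an alternative satisfies all the relations of the null model, every exact test has power equal to its level there. This covers all measurable tests, whether or not they are based on ranks. Conversely, one sequence of exact tests is consistent against all other alternatives, provided that the censoring is identically distributed and follow-up is unbounded.

Our second contribution solves the algebraic problem for the five families used by Zhou (2021). Exact tests can detect every departure from the Clayton family, only the non-Archimedean departures from the Frank, Gumbel and Joe families, and no departure from the Gaussian family. Thus no general-purpose test can be both exact and informative for every family.

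Our third contribution is a counterpart of Equation (\ref{equ:oakes}) for all Archimedean copulas. It involves four subjects, and its right-hand side is $1/2$ for every generator. It yields an exact omnibus test of the Archimedean hypothesis. To our knowledge, no such test was available even for complete data.

Section 2 defines the identities and states the general theorem. Section 3 treats the five families. Section 4 gives the sign tests and their $P$-values, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

\section{Risk-Set Identities in the Presence of Censoring}

Subject $i=1,\ldots,n$ has positive event times $(T_{i1},T_{i2})$ and censoring times $(C_{i1},C_{i2})\in[0,\infty]^2$. We observe $X_{ir}=\min\{T_{ir},C_{ir}\}$ and $\delta_{ir}=I(T_{ir}\le C_{ir})$, $r=1,2$. For a copula $\CC$, put $S(s,t)=\CC(e^{-s},e^{-t})$. With marginal cumulative hazards $\Lambda_1$ and $\Lambda_2$, the model is
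$$
Pr(T_{i1}>x,\,T_{i2}>y)=S\{\Lambda_1(x),\Lambda_2(y)\}.
$$
We write $\CC^0$ for the true copula and $\Ccal$ for the set of null copulas.

\subsection{Exact Tests}

We use the following conditions. R1 and R2 are assumed throughout the paper.
\begin{itemize}
\item[{\bf R1}] The pairs $(T_{i1},T_{i2})$ are independent and identically distributed (i.i.d.) with continuous margins. The array of censoring times is independent of the array of event times.
\item[{\bf R2}] Every copula, null or alternative, is twice continuously differentiable on $(0,1)^2$ and has a positive density there.
\item[{\bf R3}] The margins are absolutely continuous. The censoring pairs are i.i.d.\ with a density on $(0,\infty)^2$.
\item[{\bf R4}] The censoring pairs are i.i.d., and $Pr(C_{i1}\ge x,C_{i2}\ge y)>0$ for all finite $x,y$.
\end{itemize}

A test is a measurable function $\varphi$ of the data with values in $[0,1]$, interpreted as the probability of rejection. Fix a level $\alpha\in(0,1)$.

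\begin{definition}
A test of $\Ccal$ is {\bf exact} if $\E\varphi=\alpha$ for every copula in $\Ccal$ and all margins and censoring laws that satisfy R3. It is {\bf strongly exact} if this equality holds without R3.
\end{definition}

Our impossibility results assume only exactness. The tests that we construct are strongly exact. They therefore allow no censoring, fixed censoring, a common censoring time for the two events, and subject-specific censoring laws.

\subsection{Risk-Set Identities}

For $a,b\in\{0,1\}$, let $S^{ab}=(-1)^{a+b}\partial_s^a\partial_t^bS$. On the axes, $S^{10}(s,0)=e^{-s}$ and $S^{01}(0,t)=e^{-t}$. A \emph{grid} consists of numbers
$$
0=s_0<s_1<\cdots<s_M,\qquad 0=t_0<t_1<\cdots<t_M .
$$
Its \emph{nodes} are the index pairs $(k,l)$ with $0\le k,l\le M$. Its \emph{lines} are $s=s_k$ and $t=t_l$ for $k,l\ge1$, which we also identify by their indices.

The formal symbol $z^{ab}_{kl}$ stands for $S^{ab}(s_k,t_l)$. We require $a=0$ if $k=0$, and $b=0$ if $l=0$. The symbol \emph{marks} the line $s=s_k$ if $a=1$, and it marks the line $t=t_l$ if $b=1$. A \emph{pattern} of degree $n$ is a commutative product of $n$ symbols in which no line is marked twice. Two patterns have the same \emph{type} if they have the same nodes, counted with multiplicity, and mark the same lines.

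\begin{definition}
Let $P$ be a real linear combination of patterns of one type. A copula {\bf satisfies} $P$ if $P$ vanishes on every grid after the substitution $z^{ab}_{kl}=S^{ab}(s_k,t_l)$. We call $P$ a {\bf risk-set identity} of $\Ccal$ if all members of $\Ccal$ satisfy it. The {\bf closure} $\Cbar$ is the set of copulas that satisfy every risk-set identity of $\Ccal$.
\end{definition}

A pattern describes an observable event. Suppose that $\omega=\prod_i z^{a_ib_i}_{k_il_i}$ marks all lines. We say that the subjects \emph{realize} $\omega$ on a grid of times $(x_k),(y_l)$ if the following holds for each $i$. When $a_i=1$, the first event of subject $i$ is observed at time $x_{k_i}$. When $a_i=0$, the subject is at risk at that time, meaning $X_{i1}\ge x_{k_i}$. The second event is treated in the same way, using $b_i$ and $y_{l_i}$.

The data determine the grid, because each line is an observed event time. Let the censoring pairs be independent, with $\bar G_i(x,y)=Pr(C_{i1}\ge x,C_{i2}\ge y)$. Integrating out the event times that mark no line shows that $\omega$ is realized on a grid in a set $\mathcal R$ with probability
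\begin{equation}\label{equ:realize}
\int_{\mathcal R}\ \prod_i S^{a_ib_i}\{\Lambda_1(x_{k_i}),\Lambda_2(y_{l_i})\}\ \prod_i\bar G_i(x_{k_i},y_{l_i})\ \prod_{k=1}^M d\Lambda_1(x_k)\prod_{l=1}^M d\Lambda_2(y_l).
\end{equation}
Censoring enters only through the nodes. Hence a risk-set identity gives a statistic with mean zero under every censoring law. The next theorem shows that such statistics detect everything that an exact test can detect.

\begin{theorem}[Exact Tests and Risk-Set Identities]\label{thm:general}
Assume R1 and R2, and let $\Ccal$ be any set of copulas.
\begin{itemize}
\item[(a)] Suppose that $\CC^0$ satisfies every risk-set identity of $\Ccal$ of degree $n$, as it does if $\CC^0\in\Cbar$. Then every exact test of $\Ccal$ based on $n$ subjects rejects with probability $\alpha$ under $\CC^0$, for all margins and censoring laws that satisfy R3.
\item[(b)] There is a sequence of strongly exact tests of $\Ccal$ whose power under R4 tends to one against every $\CC^0\notin\Cbar$.
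\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:general}. For part (a), we first extend exactness to signed censoring laws. A difference of two censoring laws confines attention to a short time window. By placing hazard between the windows, we can move them to any grid, and the test then produces identities. We evaluate these identities under $\CC^0$ and add them over all windows. An arbitrary measurable test can change sharply between adjacent windows, and Ramsey's theorem lets us choose the windows so that those changes cancel.

\section{Exact Tests under Five Semiparametric Copula Models}

We call $\CC$ \emph{Archimedean} if $\CC(u,v)=\psi\{\psi^{-1}(u)+\psi^{-1}(v)\}$. Here $\psi$ is a continuous bijection from $[0,\infty)$ onto $(0,1]$ that is twice continuously differentiable on $(0,\infty)$, with $\psi'<0$. A shared frailty model with a positive frailty has this form, and $\psi$ is the Laplace transform of the frailty (Oakes, 1989). The Clayton, Frank, Gumbel and Joe copulas are Archimedean. We take the Clayton family to be $(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$, $\theta>0$, together with the independence copula at $\theta=0$.

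\subsection{Two Identities of Degree Four}

The cross-ratio $S^{11}S^{00}/(S^{10}S^{01})$ of a Clayton copula is the constant $1+\theta$. This is an identity of degree two, and it is the source of Equation (\ref{equ:oakes}). Eliminating $\theta$ between two nodes $e$ and $e'$ that share no line and lie off the axes gives an identity of the whole family:
\begin{equation}\label{equ:clayton}
z^{11}_{e}z^{00}_{e}\,z^{10}_{e'}z^{01}_{e'}-z^{10}_{e}z^{01}_{e}\,z^{11}_{e'}z^{00}_{e'} .
\end{equation}

For an Archimedean copula, $S^{10}/S^{01}$ is a function of $s$ divided by a function of $t$. This criterion goes back to Abel; see Genest and MacKay (1986). Applied at the four corners of a rectangle, it gives
\begin{equation}\label{equ:cycle}
z^{10}_{11}\,z^{01}_{12}\,z^{10}_{22}\,z^{01}_{21}-z^{01}_{11}\,z^{10}_{12}\,z^{01}_{22}\,z^{10}_{21}.
\end{equation}
Each product uses every corner once and marks every side once. So Expression (\ref{equ:cycle}) is a risk-set identity of all Archimedean copulas.

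\subsection{Closures of the Five Families}

\begin{theorem}\label{thm:families}
Among the copulas that satisfy R2, the following hold.
\begin{itemize}
\item[(a)] A copula satisfies (\ref{equ:clayton}) if and only if it is a Clayton copula. Hence the Clayton family is its own closure.
\item[(b)] A copula satisfies (\ref{equ:cycle}) if and only if it is Archimedean. Let $\Ccal$ be a set of Archimedean copulas that contains a Frank copula with $\theta\ne0$, or a Gumbel or Joe copula with $\theta>1$. Then $\Cbar$ is the set of all Archimedean copulas.
\item[(c)] A Gaussian copula with correlation $0<|\theta|<1$ satisfies no nonzero risk-set identity. If $\Ccal$ contains such a copula, $\Cbar$ is the set of all copulas.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:families}. Part (b) uses the branch points of the generators. Part (c) rests on the fact that the normal distribution function is not elementary. Together, Theorems \ref{thm:general} and \ref{thm:families} give the following table. Its second column is under R4, and its third column is under R3.

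\begin{center}\small
\begin{tabular}{l|l|l}
\hline
Null family & An exact test is consistent against & All exact tests have power $\alpha$ at\\
\hline
Clayton & every other copula & the null copulas only\\
All Archimedean & every other copula & the null copulas only\\
Frank, Gumbel or Joe & every non-Archimedean copula & every Archimedean copula\\
Gaussian & no copula & every copula\\
\hline
\end{tabular}
\end{center}

For example, no exact test of the Frank family can detect a Clayton copula, or even independence. The last two rows remain true for a single copula with a known parameter, other than independence. The obstacle is thus the unknown censoring law, and estimation of $\theta$ plays no part in it.

\begin{corollary}\label{cor:consequences}
Assume R1 and R2, and let the margins and censoring laws range over R3.
\begin{itemize}
\item[(a)] An unbiased level-$\alpha$ test of the Gaussian family against all other copulas has constant power $\alpha$. An unbiased test of the Frank, Gumbel or Joe family has power $\alpha$ at every Archimedean copula.
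\item[(b)] Suppose that a bounded statistic has mean zero, for all margins and censoring laws, at one member of these four families other than independence. Then it has mean zero throughout that family.
\item[(c)] Let $\CC$ be any copula, and let $\CC_G$ be Gaussian with $0<|\theta|<1$. For all but countably many $\epsilon\in(0,1)$, every exact test of $(1-\epsilon)\CC+\epsilon\CC_G$ has constant power $\alpha$.
\end{itemize}
\end{corollary}

By part (b), these four families have no analogue of Equation (\ref{equ:oakes}) that identifies $\theta$, however many subjects are compared.

\section{Exact Sign Tests}

The general test in Theorem \ref{thm:general}(b) is an existence result. For the Archimedean and Clayton hypotheses, there are simple tests that need no estimate of the margins, the censoring law or the copula.

\subsection{Test Statistic}

Write $i\prec_r i'$ if $\delta_{ir}=1$ and $X_{ir}<X_{i'r}$. Split the subjects into $m=\lfloor n/4\rfloor$ blocks of four, without looking at the outcomes. In each block, consider the 24 ways of labelling its members $a,b,c,d$.

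\paragraph{Archimedean hypothesis.} A labelling is \emph{informative} if it forms a cycle
$$
a\prec_1 b\prec_2 c\prec_1 d\prec_2 a .
$$
Its \emph{sign} is the sign of $(X_{c1}-X_{a1})(X_{b2}-X_{d2})$. Its \emph{location} in $\mathbb R^4$ lists $X_{a1},X_{c1}$ in increasing order, followed by $X_{b2},X_{d2}$ in increasing order.

\paragraph{Clayton hypothesis.} A labelling is informative if $a\prec_1b$, $a\prec_2b$, $c\prec_1d$ and $d\prec_2c$. Its sign is the sign of $X_{c1}-X_{a1}$. Its location lists the points $(X_{a1},X_{a2})$ and $(X_{c1},X_{d2})$ in increasing order of their first coordinates.

\medskip
In either case, a block has at most four informative labellings (Appendix \ref{app:sign}). We select at most one of them at random, giving each probability $1/4$. Let $\varepsilon_v$ and $Z_v$ be the selected sign and location in block $v$. Both are set to zero if nothing is selected. The test statistic is
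$$
K_n=\sup_{z\in\mathbb R^4}\Big|\sum_{v=1}^m\varepsilon_v\,I(Z_v\le z)\Big| ,
$$
where the inequality is coordinatewise.

\subsection{$P$-value Calculation via Sign Changes}

We use a Monte Carlo randomization test in the manner of Dwass (1957). Choose $B$ such that $\alpha(B+1)$ is a positive integer, which is possible for any rational $\alpha$.
\begin{description}
\item[Step 1:] Multiply the $\varepsilon_v$ by independent fair signs, and recompute the statistic with the same locations.
\item[Step 2:] Do this $B$ times independently to obtain $K_n^{(1)},\ldots,K_n^{(B)}$.
\item[Step 3:] Rank $K_n$ from the top among all $B+1$ values, breaking ties at random. The $P$-value is this rank divided by $B+1$. Reject if it is at most $\alpha$.
\end{description}

\begin{theorem}\label{thm:sign}
Assume R1 and R2, and let $n\ge4$. The following hold for both hypotheses.
\begin{itemize}
\item[(a)] Under the null hypothesis, given all $|\varepsilon_v|$ and $Z_v$, the nonzero signs are independent and fair. The test is strongly exact. This remains true if independent blocks have different margins and different null copulas.
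\item[(b)] Assume R4, and put $\Delta=\sup_z|\E\{\varepsilon_1I(Z_1\le z)\}|$. Then $\Delta>0$ for every copula outside the null hypothesis. The probability of not rejecting is at most $c_0/(\alpha\Delta\sqrt n)$, where $c_0$ is an absolute constant.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:sign}.

\begin{remark}
In a multicenter study, blocks can be formed within centers. The Archimedean test then checks the shared frailty assumption at exact level $\alpha$. Each center may have its own baseline hazards and frailty distribution, and each subject may have its own censoring law.
\end{remark}

\section{Concluding Remarks}

Whether a survival copula model can be tested exactly depends on algebraic properties of the model. For the Clayton family and the Archimedean class, the heterogeneous censoring problem raised by Zhou (2021) has an exact solution that needs no covariates. For the Gaussian family, and for choosing between Frank, Gumbel and Joe copulas, any test with power above its level must have a null rejection probability that differs from that level for some margins and censoring law. No modification of the bootstrap can change this.

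The impossibility results concern exact size and unbiasedness. They do not exclude conservative tests or asymptotically valid ones. They also use the full class of bivariate censoring laws. If the two censoring times are known to be equal or independent, or if they are recorded for every subject, further exact tests may exist. We have not settled these cases, although the tests of Section 4 remain valid in them.

Finally, the sign tests compare subjects only within blocks and use auxiliary randomization. We make no claim that they are efficient, and we have not studied their power numerically.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item B\"ucher, A., Dette, H., and Volgushev, S. (2012). A test for Archimedeanity in bivariate copula models. \emph{J. Multivariate Anal.}, 110:121--132.
\item Can, S. U., Einmahl, J. H. J., and Laeven, R. J. A. (2020). Goodness-of-fit testing for copulas: A distribution-free approach. \emph{Bernoulli}, 26:3163--3190.
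\item Clayton, D. G. (1978). A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. \emph{Biometrika}, 65:141--151.
\item Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Ann. Math. Statist.}, 28:181--187.
\item Emura, T., Lin, C.-W., and Wang, W. (2010). A goodness-of-fit test for Archimedean copula models in the presence of right censoring. \emph{Comput. Statist. Data Anal.}, 54:3033--3043.
\item Genest, C. and MacKay, R. J. (1986). Copules archim\'ediennes et familles de lois bidimensionnelles dont les marges sont donn\'ees. \emph{Canad. J. Statist.}, 14:145--159.
\item Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. \emph{Scand. J. Statist.}, 42:925--946.
\item Jaworski, P. (2010). Testing Archimedeanity. In \emph{Combining Soft Computing and Statistical Methods in Data Analysis}. Springer.
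\item Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. \emph{Amer. J. Math.}, 90:1151--1164.
\item Lehmann, E. L. and Scheff\'e, H. (1950). Completeness, similar regions, and unbiased estimation. I. \emph{Sankhy\=a}, 10:305--340.
\item Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Michaelides, M., Cossette, H., and Pigeon, M. (2024). A non-parametric estimator for Archimedean copulas under flexible censoring scenarios and an application to claims reserving. arXiv:2401.07724.
\item Oakes, D. (1986). Semiparametric inference in a model for association in bivariate survival data. \emph{Biometrika}, 73:353--361.
\item Oakes, D. (1989). Bivariate survival models induced by frailties. \emph{J. Amer. Statist. Assoc.}, 84:487--493.
\item Ostrowski, A. (1946). Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \emph{Acta Math.}, 78:315--318.
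\item Ramsey, F. P. (1930). On a problem of formal logic. \emph{Proc. London Math. Soc.}, 30:264--286.
\item Rosenlicht, M. (1972). Integration in finite terms. \emph{Amer. Math. Monthly}, 79:963--972.
\item Shih, J. H. (1998). A goodness-of-fit test for association in a bivariate survival model. \emph{Biometrika}, 85:189--200.
\item Sun, T., Cheng, Y., and Ding, Y. (2023). An information ratio-based goodness-of-fit test for copula models on censored data. \emph{Biometrics}, 79:1713--1725.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, W. and Wells, M. T. (2000). Model selection and semiparametric inference for bivariate failure-time data. \emph{J. Amer. Statist. Assoc.}, 95:62--72.
\item Zhou, Q. M. (2021). Information matrix equivalence in the presence of censoring: A goodness-of-fit test for semiparametric copula models with multivariate survival data. arXiv:2109.09782.
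\end{list}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Part (a) needs two lemmas. Let $\varphi$ be exact and put $f=\varphi-\alpha$, so that $|f|\le1$. Averaging $f$ over permutations of the subjects changes none of its means under R3. We may therefore assume that $f$ is symmetric.

Index the $N=2n$ event times by $j=(i,r)$. For finite signed measures $\gamma_j$ on $(0,\infty)\times\{0,1\}$, the space of values of $(X_j,\delta_j)$, write
$$
\langle\gamma_j\rangle_j=\int f\,d\bigotimes_j\gamma_j .
$$
Fix $h>0$. \emph{Cell} $k\ge1$ is the interval $((k-1)h,kh]$. Denote its three thirds, from left to right, by $V_k$, $I_k$ and $J_k$. Let $F_k$ be the uniform law on $I_k\times\{1\}$, and let $L_k$ be the uniform law on $J_k\times\{0\}$. Fix also positive integers $c_j$, which will be the cells of the censoring times, and put $M=\max_jc_j$.

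\begin{lem}\label{lem:ramsey}
For every $\eta>0$, there are absolutely continuous probability measures $\mu_k^-$ and $\mu_k^+$ on $V_k\times\{0\}$, $k\le M$, with the following properties.
\begin{itemize}
\item[(1)] A nonempty open interval $B_k\subset V_k$ has the support of $\mu_k^-$ on its left and the support of $\mu_k^+$ on its right.
\item[(2)] Put $d_k=\mu_k^--\mu_k^+$. Let each $\gamma_j$ be one of $F_k,L_k,\mu_k^-,d_k$, $k\le M$. If, for some $k$, the measure $d_k$ occurs and $\mu_k^-$ does not, then $|\langle\gamma_j\rangle_j|\le\eta$.
\end{itemize}
\end{lem}

\paragraph{Proof of Lemma \ref{lem:ramsey}.}
In each $V_k$, choose disjoint closed intervals $V_{k1},V_{k2},\ldots$ of positive length, ordered from left to right. Let $u_{kp}$ be the uniform law on $V_{kp}\times\{0\}$. Fix $\eta'>0$.

Colour each set $\{p_1<\cdots<p_N\}$ of positive integers by a table. The table records $\langle\gamma_j\rangle_j$, rounded down to a multiple of $\eta'$, as every $\gamma_j$ ranges over $F_k$, $L_k$ and $u_{kp_1},\ldots,u_{kp_N}$, $k\le M$. There are finitely many colours. By the theorem of Ramsey (1930), there is an infinite set $\mathcal H$ all of whose $N$-element subsets have the same colour. A smaller subset of $\mathcal H$ can be completed by adding larger elements. Thus, for indices $p$ in $\mathcal H$, the rounded value of the bracket depends on those indices only through their relative order.

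Assign to $V_k$ the $k$th run of $2R$ successive elements of $\mathcal H$. Let $\mu_k^-$ be the average of $u_{kp}$ over the first $R$ of them, and let $\mu_k^+$ be the average over the last $R$. Property (1) holds. The order between indices from different runs is fixed.

Suppose that exactly $b\ge1$ factors equal $d_k$, and that none equals $\mu_k^-$. Expand all factors into uniform laws, and round the resulting brackets. The total rounding error is at most $2^N\eta'$. Fix the terms chosen in the other $N-b$ factors. Among the $b$ copies of $d_k$, the terms with a repeated index have total absolute weight $O(1/R)$. The terms with any prescribed strict order have total signed weight
$$
R^{-b}\sum_{i=0}^b(-1)^{b-i}\binom Ri\binom R{b-i}.
$$
The sum is the coefficient of $x^b$ in $(1-x^2)^R$, so this weight is at most $1/R$ in absolute value. The rounded bracket is constant on each order. Hence $|\langle\gamma_j\rangle_j|\le2^N\eta'+O(1/R)$, with a constant depending only on $N$ when $\eta'\le1$. Take $\eta'$ small and $R$ large.\done

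\medskip
With these measures, define
$$
Q_{jk}=\mu_{k+1}^-\quad(0\le k<c_j),\qquad Q_{jc_j}=L_{c_j},
$$
and
$$
D_{j0}=Q_{j0},\qquad D_{jk}=Q_{jk}-\mu_k^+,\qquad U_{jk}=F_k-Q_{jk}\quad(1\le k\le c_j).
$$
For $0\le\kappa\le c_j$, these definitions give
\begin{equation}\label{equ:telescope}
\sum_{k=0}^{\kappa}D_{jk}=Q_{j\kappa}+\sum_{k=1}^{\kappa}d_k .
\end{equation}
Let $\bk=(k_j)$ satisfy $0\le k_j\le c_j$, and let $A\subset\{j:k_j\ge1\}$. Put
$$
p_{A,\bk}=\big\langle U_{jk_j}\ (j\in A);\ D_{jk_j}\ (j\notin A)\big\rangle,
\qquad
\omega_{A,\bk}=\prod_{i=1}^n z^{a_ib_i}_{k_{i1}k_{i2}},
$$
where $a_i=I\{(i,1)\in A\}$ and $b_i=I\{(i,2)\in A\}$. When $k_j\ge1$, the \emph{line of} $j=(i,r)$ is the line with index $k_j$ in coordinate $r$. The product $\omega_{A,\bk}$ marks the lines of the members of $A$. It is a pattern when these lines are distinct.

\begin{lem}\label{lem:null}
Fix $\bk$ and a set $\mathcal L$ of lines. The sum of $p_{A,\bk}\,\omega_{A,\bk}$ over all $A$ that mark each line of $\mathcal L$ once, and mark no other line, is a risk-set identity of $\Ccal$.
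\end{lem}

\paragraph{Proof of Lemma \ref{lem:null}.}
The patterns in the sum have one type. Fix a copula in $\Ccal$ and absolutely continuous margins. When subject $i$ has censoring law $G_i$, the mean of $f$ is a symmetric multilinear form in $(G_1,\ldots,G_n)$. By exactness, it vanishes when all arguments equal the same absolutely continuous positive measure. Substitute $\sum_i\lambda_iG_i$ and extract the coefficient of $\lambda_1\cdots\lambda_n$. It follows that the form vanishes for all absolutely continuous $G_i$, and by linearity for signed ones. In particular, it vanishes when each censoring time $C_j$ is integrated against the time component of $D_{jk_j}$.

Take any grid of size $M$, and attach a small number $\epsilon_\ell\ge0$ to each line $\ell$. Choose $\Lambda_1$ continuous and piecewise linear, starting at zero, as follows. On $(0,Mh]$, it increases only on the intervals $B_k$ and $I_k$. It reaches $s_k$ at the right end of $B_k$. On $I_k$, it rises linearly from $s_k$ to $s_k+\epsilon_\ell$, where $\ell$ is the line $s=s_k$. After $Mh$, it increases to infinity. Define $\Lambda_2$ in the same way from the $t_l$.

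Consider $j=(i,1)$ with $k=k_j\ge1$. Almost surely, one of three cases occurs.
\begin{itemize}
\item If $\Lambda_1(T_j)\le s_k$, then $T_j$ precedes the support of $D_{jk}$, which has total mass zero.
\item If $T_j\in I_k$, then $T_j$ follows the support of $\mu_k^+$ and precedes that of $Q_{jk}$.
\item Otherwise, $T_j$ follows both supports.
\end{itemize}
Write $[T_j,1]$ for the point mass at $(T_j,1)$. Given $T_j$, the signed law of $(X_j,\delta_j)$ is therefore
$$
I\{\Lambda_1(T_j)>s_k\}\,D_{jk}+I(T_j\in I_k)\,\big([T_j,1]-Q_{jk}\big).
$$
For $k_j=0$, it is $D_{j0}$, because no event precedes $B_1$. The second coordinate is analogous.

Multiply these expressions over $j$ and integrate over the event times. We obtain $\sum_AY_A(\epsilon)=0$, where $A$ is the set of $j$ at which the second summand is chosen. The law of the variables $\Lambda_r(T_{ir})$ does not involve $\epsilon$. Hence $Y_A$ depends only on the $\epsilon_\ell$ of the lines marked by $A$, and it vanishes if one of them is zero. By the continuity in R2, as $\epsilon\to0$,
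$$
Y_A(\epsilon)=\{p_{A,\bk}\,\omega_{A,\bk}+o(1)\}\prod_{j\in A}\epsilon_{\text{line of }j},
$$
with $\omega_{A,\bk}$ evaluated on the chosen grid.

Set $\epsilon_\ell=0$ outside $\mathcal L$ and use induction on $|\mathcal L|$. This shows that the sum of the $Y_A$ whose set of marked lines is exactly $\mathcal L$ vanishes. Divide that sum by $\prod_{\ell\in\mathcal L}\epsilon_\ell$ and let $\epsilon\to0$. The terms that mark a line more than once disappear, and the stated sum remains.\done

\paragraph{Proof of Theorem \ref{thm:general}(a).}
All probabilities are now under $\CC^0$, with margins and censoring as in R3. Let $\tau_j$ be the cell that contains $T_j$. Let $\mathcal T_h$ be the event that $\tau_{ir}=\tau_{i'r}$ for some $r$ and some $i\ne i'$. Put $O_j=F_{\tau_j}$ if $\tau_j\le c_j$, and $O_j=L_{c_j}$ otherwise.

\smallskip
\emph{Step 1: integrating the identities.} For each pattern $\omega_{A,\bk}$, let $\mathcal E_{A,\bk}$ be the event defined by three requirements:
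\begin{itemize}
\item $\tau_j=k_j$ for every $j\in A$;
\item $T_j>T_{j'}$ if $j\notin A$ has the same line as some $j'\in A$;
\item $\tau_j\ge k_j$ for every other $j\notin A$.
\end{itemize}
Express this event through the variables $\Lambda_r(T_{ir})$ and the cell boundaries $\Lambda_r((k-1)h)$, $1\le k\le M+1$. First replace these boundaries by positive, finite and strictly increasing numbers. The probability of the event is then the integral of $\omega_{A,\bk}$ in which each marked line ranges over its cell, and each unmarked line stays at the left end of its cell. The domain of integration depends only on the type. By Lemma \ref{lem:null} and the hypothesis on $\CC^0$,
\begin{equation}\label{equ:Psi}
\E\Psi=0,\qquad\text{where}\quad\Psi=\sum_{\bk}\ \sum_{A:\ \omega_{A,\bk}\text{ is a pattern}}p_{A,\bk}\,I(\mathcal E_{A,\bk}).
\end{equation}
The variables $\Lambda_r(T_{ir})$ are standard exponential. We may therefore pass to the limit, and Equation (\ref{equ:Psi}) holds for the actual boundaries too.

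\smallskip
\emph{Step 2: summing over the windows.} Fix the event times. A set $A$ contributes to $\Psi$ exactly when $\tau_j\le c_j$ for all $j\in A$ and no two members of $A$ share both coordinate and cell. For such an $A$, we must have $k_j=\tau_j$ on $A$. For each $j\notin A$, the permitted values of $k_j$ form a range $0,\ldots,\kappa_j$, which does not depend on the other free indices. Here $\kappa_j$ is $\min\{\tau_j,c_j\}$ or $\min\{\tau_j-1,c_j\}$, and it is the former outside $\mathcal T_h$. By Equation (\ref{equ:telescope}),
\begin{equation}\label{equ:resum}
\Psi=\sum_A\Big\langle F_{\tau_j}-Q_{j\tau_j}\ (j\in A);\ \ Q_{j\kappa_j}+\sum_{k=1}^{\kappa_j}d_k\ (j\notin A)\Big\rangle .
\end{equation}

In each bracket, at most $N$ of the measures $\mu_k^-$ appear among the $Q$'s. Expand the bracket. By Lemma \ref{lem:ramsey}, any term that contains $d_k$ for another value of $k$ is at most $\eta$ in absolute value. Once these $d_k$ are removed, each factor has total variation at most $2N+1$. There are at most $2^N$ sets $A$, so
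$$
|\Psi|\le(4N+2)^N+O(\eta).
$$
The constant in $O(\eta)$ depends only on $N$ and $M$.

Outside $\mathcal T_h$, every subset of $\{j:\tau_j\le c_j\}$ contributes, and $\kappa_j$ does not depend on $A$. Summing Equation (\ref{equ:resum}) by multilinearity gives
$$
\Psi=\Big\langle O_j+\sum_{k=1}^{\kappa_j}d_k\Big\rangle_j=\langle O_j\rangle_j+O(\eta),
$$
again by Lemma \ref{lem:ramsey}. The measures $O_j$ do not depend on $\eta$. Using Equation (\ref{equ:Psi}) and letting $\eta\to0$, we obtain
\begin{equation}\label{equ:tiebound}
\big|\E\langle O_j\rangle_j\big|\le\{1+(4N+2)^N\}\,Pr(\mathcal T_h).
\end{equation}
This bound is the same for every choice of $(c_j)$.

\smallskip
\emph{Step 3: shrinking the cells.} Let $c_j$ now be the cell of the actual censoring time $C_j$. By independence, Inequality (\ref{equ:tiebound}) still holds. Regard $f$ as a bounded function $\tilde f$ of the full vector $(T,C)\in(0,\infty)^{2N}$. Since $I_k$ precedes $J_k$, the bracket $\langle O_j\rangle_j$ is the average of $\tilde f$ over $\prod_j(I_{\tau_j}\times J_{c_j})$.

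This set is a cube of side $h/3$ inside a cube of side $h$ that contains $(T,C)$. As $h\to0$, the average tends to $\tilde f(T,C)$ at every Lebesgue point of $\tilde f$. The convergence is almost sure, because $(T,C)$ has a density. Also, $Pr(\mathcal T_h)\to0$. Dominated convergence gives $\E f=0$.\done

\paragraph{Proof of Theorem \ref{thm:general}(b).}
There are countably many types, and the identities of each type form a finite-dimensional space. Choose a basis of each space. If all bases are empty, there is nothing to prove. Multiply each basis element by $z^{10}_{k0}$ or $z^{01}_{0l}$ for each line that it leaves unmarked. These factors are positive, so the same copulas satisfy it, and all lines are now marked.

Write such an identity as $P=\sum_\omega p_\omega\omega$, normalized by $\sum_\omega|p_\omega|=1$. Order the factors so that the $i$th has the same node in every $\omega$. For a box $\mathcal R$ of time grids with rational corners, put
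$$
f_{P,\mathcal R}=\sum_\omega p_\omega\,I(\omega\text{ is realized on a grid in }\mathcal R)\in[-1,1].
$$
Condition on the censoring times and apply Expression (\ref{equ:realize}). It shows that $f_{P,\mathcal R}$ has conditional mean zero under $\Ccal$.

If $\CC^0\notin\Cbar$, some $P$ is nonzero on some grid. That grid is the image of a time grid in the support of the product of the measures $d\Lambda_r$. By continuity, $P$ has a constant sign on a rational box $\mathcal R$ around this time grid. Under R4, Expression (\ref{equ:realize}) then gives $\E f_{P,\mathcal R}\ne0$.

Enumerate these statistics as $f_1,f_2,\ldots$. Cut the sample into consecutive blocks, assigning $f_q$ to block $v$ when $v$ is an odd multiple of $2^{q-1}$. Each block has the size that its statistic requires. The number $m$ of complete blocks tends to infinity with $n$; if $m=0$, we reject with probability $\alpha$. In each complete block, draw a sign whose conditional mean is the value of the assigned statistic. Let $\Sigma_q$ be the sum of the signs assigned to $f_q$, and put $W=m^{-1}\sum_q\Sigma_q^2$.

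Under $\Ccal$, the signs are independent and fair. So $W$ has a known law with mean one. Its randomized upper-tail test is strongly exact, and it rejects whenever $W>1/\alpha$. If $\E f_q\ne0$, then $\Sigma_q/m\to2^{-q}\E f_q$ and $W\to\infty$ in probability.\done

\section{Proof of Theorem \ref{thm:families}}\label{app:families}

\paragraph{The copulas that satisfy (\ref{equ:clayton}) and (\ref{equ:cycle}).}
Section 3.1 gave one direction of each characterization. Conversely, Identity (\ref{equ:clayton}) makes the cross-ratio a constant $1+\theta$. Then $S^{-\theta}$, or $\log S$ when $\theta=0$, has zero mixed derivative. The values on the axes give $S^{-\theta}=e^{\theta s}+e^{\theta t}-1$, or $S=e^{-s-t}$. Positivity of $S$ excludes $\theta<0$. This proves part (a).

Suppose that Identity (\ref{equ:cycle}) holds. Then $S^{10}/S^{01}=A_1'(s)/A_2'(t)$ for twice continuously differentiable functions $A_r$ with positive derivatives. In the coordinates $(A_1,A_2)$, the two partial derivatives of $S$ are equal on a rectangle. Hence $S=\psi(A_1+A_2)$, where $\psi$ is twice continuously differentiable and $\psi'<0$.

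If $A_1(0+)=-\infty$, then $S(0,t)$ would not depend on $t$. So $A_1(0+)$ is finite, and likewise $A_2(0+)$. We may take both to be zero. The margins give $\psi\{A_r(s)\}=e^{-s}$, so $A_1=A_2$. Positivity of $S$ forces $A_1(\infty)=\infty$. Thus the copula is Archimedean.

\paragraph{The Frank, Gumbel and Joe copulas.}
It remains to show that an identity $P$ of one of these copulas is satisfied by every Archimedean copula. For any generator $\psi$, put
$$
x_k=\psi^{-1}(e^{-s_k}),\quad y_l=\psi^{-1}(e^{-t_l}),\quad g=-\psi'/\psi,\quad q=\psi''/\psi,
$$
and let $\zeta_e=x_k+y_l$ for a node $e=(k,l)$. Then
$$
S^{ab}(s_k,t_l)=(-1)^{a+b}\psi^{(a+b)}(\zeta_e)\,(dx_k/ds_k)^a(dy_l/dt_l)^b .
$$
Divide $P$ by the Jacobians of its marked lines and by the values $\psi(\zeta_e)$ at its nodes. These factors are common to all patterns of the type. The result is a linear combination of products in which each node $e$ contributes one of
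$$
1,\quad g(\zeta_e),\quad g(\zeta_e)^2,\quad q(\zeta_e).
$$
After equal formal products are collected, the coefficients do not depend on $\psi$.

The node $(0,0)$ contributes 1. A node that contributes $g^2$ or $q$ marks both of its lines. Such nodes therefore form a \emph{matching}: they lie off the axes, and no two share a line. We show that, for the three families, all products with these two properties are linearly independent functions of $(x_k),(y_l)$. All the collected coefficients must then vanish, so $P$ vanishes for every generator.

Direct differentiation gives the following table, with $\beta=1/\theta$.
$$
\begin{array}{l|l|l|l|l}
&r(\zeta)&\psi&g&q\\ \hline
\text{Frank}&\{1-(1-e^{-\theta})e^{-\zeta}\}^{-1}&\beta\log r&(r-1)/\log r&gr\\
\text{Gumbel}&1/\zeta&\exp(-\zeta^\beta)&\beta r^{1-\beta}&g^2+(1-\beta)gr\\
\text{Joe}&(1-e^{-\zeta})^{-1}&1-r^{-\beta}&\beta(r-1)/(r^\beta-1)&\beta g+(1-\beta)gr
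\end{array}
$$
In each row, $r$ is meromorphic in the complex plane and has no zeros. Its poles are simple and have a common real part. Fix one pole $\zeta^*$. The function $g$ continues meromorphically along every path that avoids the poles. A circuit around $\zeta^*$ adds $-2\pi\mathrm i$ to $\log r$ and multiplies $r^\beta$ by $e^{-2\pi\mathrm i\beta}$. We distinguish two cases.
\begin{itemize}
\item For Frank, and for Gumbel and Joe with $\theta\ne2$, the function $g$ has at least three distinct branches around $\zeta^*$. Put $\rho=g$ and $D=3$, and use the list $(1,\rho,\rho^2,\rho r)$.
\item For Gumbel and Joe with $\theta=2$, put $\rho=r^{1/2}$ and $D=2$. Then $g=\rho/2$ or $g=(1+\rho)/2$, respectively. Use the list $(1,\rho,r,\rho r)$.
\end{itemize}
In both cases, $\rho$ has at least $D$ branches, and $(1,g,g^2,q)$ is obtained from the new list by an invertible triangular matrix. Replacing an entry by an earlier entry preserves the matching restriction. It therefore suffices to prove linear independence of the distinct products
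$$
\prod_{e\ne(0,0)}\rho(\zeta_e)^{m_e}\prod_{e\in\mathcal M}r(\zeta_e),\qquad 0\le m_e<D,\quad\mathcal M\text{ a matching}.
$$

Take a linear relation among them and a node $e=(k,l)$ with $k\ge1$. The case $k=0$, $l\ge1$ is symmetric. Write the relation as $\sum_{m<D}R_m\,\rho(\zeta_e)^m=0$, where $\rho(\zeta_e)$ does not occur in $R_m$. Freeze all variables except $x_k$, and continue in $x_k$ to a neighbourhood of $\zeta^*-y_l$. The numbers $y_0,\ldots,y_M$ are real and distinct, so no other factor branches there. Hence the $R_m$ are single-valued near this point.

Circuits around the point give $D$ distinct roots of a polynomial of degree less than $D$, in the field of meromorphic germs. Thus every $R_m$ vanishes. Repeating the argument at each node leaves relations of the form
$$
\sum_{\mathcal M}c_{\mathcal M}\prod_{e\in\mathcal M}r(\zeta_e)=0,
$$
which extend to complex values of all variables.

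Suppose that some coefficient is nonzero, and choose $\mathcal M$ maximal under inclusion with $c_{\mathcal M}\ne0$. Consider the affine space on which $\zeta_e=\zeta^*$ for all $e\in\mathcal M$. Since $\mathcal M$ is a matching, no other $\zeta_e$ off the axes is constant on this space. Choose a point of the space at which none of them is a pole of $r$. Divide the relation by $\prod_{e\in\mathcal M}r(\zeta_e)$ and approach that point. All other terms tend to zero, so $c_{\mathcal M}=0$. This contradiction proves part (b).

\paragraph{The Gaussian copula.}
Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and put $\sigma=(1-\theta^2)^{1/2}$. Fix nonzero numbers $y_1<\cdots<y_M$. Define the entire functions $u_0(x)=\bar\Phi(x)$ and, for $1\le l\le M$,
$$
u_l(x)=\bar\Phi\Big(\frac{y_l-\theta x}{\sigma}\Big),\qquad
v_l(x)=\bar\Phi\Big(\frac{x-\theta y_l}{\sigma}\Big),\qquad
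w_l(x)=\int_x^\infty\phi\,u_l .
$$
Let $\mathcal K$ be the field generated by the complex rational functions of $x$ and all $e^{Q(x)}$, where $Q$ is a real polynomial of degree at most two with $Q(0)=0$.

\begin{lem}\label{lem:gauss}
If $0<|\theta|<1$, the functions $u_0$ and $u_l,v_l,w_l$, $1\le l\le M$, are algebraically independent over $\mathcal K$.
\end{lem}

\paragraph{Proof of Lemma \ref{lem:gauss}.}
We use two classical results. The first is due to Ostrowski (1946); see also Kolchin (1968). Let a field of meromorphic functions contain the constants and be closed under differentiation. If finitely many meromorphic functions with derivatives in this field are algebraically dependent over it, then a nontrivial linear combination of them with constant coefficients lies in the field. The second is Liouville's theorem that $e^Q$ has no elementary primitive when $Q$ has degree two (Rosenlicht, 1972).

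The derivatives of $u_0$, $u_l$ and $v_l$ are nonzero constant multiples of $e^Q$, with $Q$ equal to
$$
-\frac{x^2}2,\qquad\frac{-\theta^2x^2+2\theta y_lx}{2\sigma^2},\qquad\frac{-x^2+2\theta y_lx}{2\sigma^2},
$$
respectively. These polynomials have degree two and are pairwise distinct. Call them $Q_1,Q_2,\ldots$. If the $u$'s and $v$'s were algebraically dependent over $\mathcal K$, some $W\in\mathcal K$ would satisfy $W'=\sum_jc_je^{Q_j}$ with, say, $c_1\ne0$.

Choose a real linear functional $\chi$ on the polynomials that separates the $Q_j$. The functions $e^Q$ are linearly independent over the rational functions. So $e^Q\mapsto\chi(Q)e^Q$ extends to a derivation $\partial$ of $\mathcal K$ that annihilates rational functions and commutes with $d/dx$. Then $\prod_{j\ge2}\{\partial-\chi(Q_j)\}W$ is an elementary primitive of a nonzero multiple of $e^{Q_1}$. This is impossible, so the $u$'s and $v$'s are algebraically independent.

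Let $\mathcal K_1$ be the field that they generate over $\mathcal K$. We have $w_l'=u_0'u_l\in\mathcal K_1$. If the $w_l$ were algebraically dependent over $\mathcal K_1$, some nontrivial combination $W=\sum_lc_lw_l$ would lie in $\mathcal K_1$. The formal derivatives $\partial/\partial u_l$ over $\mathcal K$ commute with $d/dx$, as one checks on $\mathcal K$ and on the generators. Applying them to $W'=u_0'\sum_lc_lu_l$ gives
$$
(\partial W/\partial u_0)'=0,\qquad(\partial W/\partial u_l)'=c_lu_0'\quad(l\ge1).
$$
Hence $\partial W/\partial u_0$ and $\partial W/\partial u_l-c_lu_0$ are constants. Equality of the mixed partial derivatives gives $c_l=0$ for all $l$, a contradiction.\done

\paragraph{Proof of Theorem \ref{thm:families}(c).}
Use the coordinates given by $\bar\Phi(x_k)=e^{-s_k}$ and $\bar\Phi(y_l)=e^{-t_l}$, and fix the $y_l$ as above. The Jacobians are common to all patterns of a type, so we omit them. Let $\phi_2$ be the bivariate normal density. For $k,l\ge1$ and $x=x_k$, the symbols take the values
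$$
z^{00}_{kl}=w_l,\quad z^{10}_{kl}=\phi(x)u_l,\quad z^{01}_{kl}=\phi(y_l)v_l,\quad z^{11}_{kl}=\phi_2(x,y_l),\quad z^{00}_{k0}=u_0,\quad z^{10}_{k0}=\phi(x).
$$
The functions $\phi(x)$ and $\phi_2(x,y_l)$ are nonzero elements of $\mathcal K$.

Fix a type, and write each pattern as $\omega_0\omega_1\cdots\omega_M$, where $\omega_k$ collects the symbols with first index $k$. For $k\ge1$, the value of $\omega_k$ is a nonzero element of $\mathcal K$ times a monomial in the $u$'s, $v$'s and $w$'s. The type fixes the multiplicity of each node, so this monomial determines $\omega_k$. By Lemma \ref{lem:gauss}, the different possibilities for $\omega_k$ are linearly independent analytic functions of $x_k$. Their products over $k\ge1$ are then linearly independent on $\{x_1<\cdots<x_M\}$.

Finally, $\omega_0$ has a positive constant value. It is determined by the type and by $\omega_1,\ldots,\omega_M$, because it must supply exactly the remaining marks. Thus distinct patterns of the type are linearly independent, and the only identity is zero.\done

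\paragraph{Proof of Corollary \ref{cor:consequences}.}
The four families consist of analytic copulas. Mix a member with a small multiple of a non-analytic copula that satisfies R2. This gives alternatives that converge to the member in total variation. An unbiased test is therefore exact, and part (a) follows from Theorems \ref{thm:general} and \ref{thm:families}. For part (b), apply these theorems to $\varphi=\alpha+\epsilon f$, where $f$ is the statistic and $\epsilon$ is small.

For part (c), fix a type with $q$ patterns. By Theorem \ref{thm:families}(c), there are $q$ grids on which the matrix of pattern values under $\CC_G$ is nonsingular. Under the mixture, its determinant is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. It has finitely many zeros, and there are countably many types. For every other $\epsilon$, the mixture has no nonzero identity, and Theorem \ref{thm:general}(a) applies.\done

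\section{Proof of Theorem \ref{thm:sign}}\label{app:sign}

\paragraph{The number of informative labellings.}
For the Clayton hypothesis, each of the three ways of splitting a block into two pairs gives at most one informative labelling. For the Archimedean hypothesis, number the subjects $1,2,3,4$ in increasing order of $X_{i1}$, breaking ties arbitrarily. Cycles come in pairs, $(a,b,c,d)$ and $(c,d,a,b)$, and exactly one member of each pair begins with subject 1. The relation $c\prec_1d$ leaves three candidates: $(1,2,3,4)$, $(1,3,2,4)$ and $(1,4,2,3)$. The first requires $2\prec_23$ and the second requires $3\prec_22$. So there are at most two pairs, and at most four labellings.

\paragraph{Proof of part (a).}
First let the censoring pairs be independent with arbitrary laws. In a cycle, subjects $a,b,c,d$ occupy the respective nodes
$$
(X_{a1},X_{d2}),\quad(X_{a1},X_{b2}),\quad(X_{c1},X_{b2}),\quad(X_{c1},X_{d2}).
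$$
Subjects $a$ and $c$ mark the first coordinate, and subjects $b$ and $d$ mark the second. A positive sign means that the first pattern in (\ref{equ:cycle}) is realized, and a negative sign means that the second is realized. For the Clayton hypothesis, the signs correspond in the same way to the two patterns in (\ref{equ:clayton}), with $e$ to the left of $e'$. In either case, call these patterns $\omega_+$ and $\omega_-$.

Sum Expression (\ref{equ:realize}) over the 24 labellings and multiply by the selection probability $1/4$. This gives
\begin{equation}\label{equ:signlaw}
Pr(\varepsilon_v=\pm1,\ Z_v\in dz)=\omega_\pm(z)\,\Pi(z)\,\Lambda(dz).
\end{equation}
Here $\Lambda(dz)$ is the product of the four hazard measures. The weight $\Pi(z)$ is a fixed positive multiple of the sum, over all assignments of the four subjects to the four nodes, of the product of the $\bar G_i$ at those nodes. The multiple is $1/2$ for the Archimedean hypothesis and $1/4$ for the Clayton hypothesis. The weight is the same for both signs.

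Under the null hypothesis, $\omega_+=\omega_-$. So a nonzero sign is fair given its location. Different blocks are independent, and the argument does not require them to share margins or a copula. For a general array of censoring times, apply the argument conditionally on that array. It follows that $K_n,K_n^{(1)},\ldots,K_n^{(B)}$ are exchangeable. The rank of $K_n$ is uniform on $\{1,\ldots,B+1\}$, so the test rejects with probability $\alpha$.

\paragraph{Proof of part (b).}
A finite signed measure is determined by its values on lower orthants. Under R4, $\Pi>0$. By Equation (\ref{equ:signlaw}) and continuity, $\Delta=0$ therefore implies $\omega_+=\omega_-$ on every grid. Theorem \ref{thm:families} then places $\CC^0$ in the null hypothesis.

Now let $\Delta>0$, and choose $z$ with $|\E\{\varepsilon_1I(Z_1\le z)\}|\ge3\Delta/4$. The sum in $K_n$ at this $z$ has variance at most $m$. Markov's inequality for its absolute deviation gives
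$$
Pr(K_n\le m\Delta/2)\le4/(\Delta\sqrt m).
$$
The lower orthants of $\mathbb R^4$ form a Vapnik--Chervonenkis class. Hence, for any fixed points $Z_v$ and coefficients $|\varepsilon_v|\le1$, the supremum after random sign changes has mean at most $c_1\sqrt m$, with $c_1$ absolute (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Thus $Pr(K_n^{(1)}\ge m\Delta/2)\le2c_1/(\Delta\sqrt m)$.

If $K_n>m\Delta/2$ and the test does not reject, at least $\alpha(B+1)$ of the $B$ replicates exceed $m\Delta/2$. By Markov's inequality, this has probability at most $2c_1/(\alpha\Delta\sqrt m)$. Adding the two bounds and using $m\ge n/7$ completes the proof.\done

\end{document}
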